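\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\M}{\mathbf M}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}

\title{Zero Flux by Replacement: A Short Proof of the\\ Midpoint Criterion for Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two discrete distributions can share all their low-order marginals and still differ, which makes them hard to compare one coordinate at a time. The recent Zero Flux criterion shows that such a comparison is nevertheless possible: the distributions coincide exactly when the discrete bridge between independent samples carries no single-coordinate flux at its midpoint. The known proof expands product moments over subsets of coordinates and cancels the resulting terms in pairs. We give a short proof with no such expansion. Starting from two identically distributed endpoints, where symmetry makes every flux zero, we replace the law of one endpoint. On a minimal set of coordinates where the distributions differ, only one outcome of the bridge's coin flips can detect the replacement, and this outcome produces a nonzero flux. The argument gives the amount of flux exactly, and hence a sharp lower bound on the coordinate contributions to the Zero Flux discrepancy.
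\end{abstract}

\section{Introduction}

A discrepancy between distributions should vanish only when they are equal. For a discrepancy built from single-coordinate quantities this needs proof, because a difference may be visible only in the joint behavior of many coordinates.

Flow-based comparison supplies discrepancies of this kind. In Euclidean space, the Zero Flow criterion uses the flow matching velocity halfway between independent endpoints \citep{encoders,tests,mgm}. For discrete data, \citet{zeroflux} use the probability fluxes between neighboring states. Their main theorem, the Zero Flux criterion, says that the midpoint fluxes are all zero exactly when the endpoint distributions agree.

One direction follows from symmetry. For the converse, their Appendix~C converts zero flux into an identity for test functions and proves by induction that all product moments agree. Each inductive step expands the identity into a signed sum over subsets, pairs the interior subsets with their complements, and evaluates two boundary terms separately. We know of no other proof.

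In this work, we use the easy direction to prove the converse. We compare the bridge between $P_0$ and $P_1$ with the bridge between $P_0$ and itself. Whatever the two bridges have in common is already balanced by symmetry and need not be computed. What remains is a single term.

\textbf{Contributions.} We prove the Zero Flux criterion for arbitrary distributions on a finite product space, using only conditioning and independence (Theorem~\ref{thm:main}). The proof evaluates the flux into any pattern on a minimal distinguishing set of coordinates (Proposition~\ref{prop:flux}). It also yields a sharp lower bound on the discrepancy, and shows that stationarity of the bridge at the midpoint already forces $P_0=P_1$.

\section{Background}

Throughout, $\X_0\sim P_0$ and $\X_1\sim P_1$ are independent.

\subsection{Zero Flow Criterion}
\label{sec:flow}

For integrable endpoints in $\mathbb R^d$, the midpoint velocity is the conditional mean of $\X_1-\X_0$ given $(\X_0+\X_1)/2$. If it vanishes, the characteristic functions satisfy $\varphi_0\nabla\varphi_1=\varphi_1\nabla\varphi_0$, so $\varphi_1/\varphi_0$ is locally constant wherever it is defined. \citet[Lemma~B.1]{encoders} obtain $P_0=P_1$ for nonvanishing characteristic functions, and \citet[Theorem~3.1]{mgm} obtain it for sub-exponential tails. We use neither result.

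\subsection{Discrete Flow Matching}

From now on the endpoints lie in $\V^d$, with $\V$ finite. The bridge of Discrete Flow Matching \citep{gat,campbell} at time $t$ uses a mask $\M$ of i.i.d.\ $\operatorname{Bernoulli}(t)$ bits, independent of the endpoints:
\[
    X_t^j:=X_{M_j}^j,\qquad j\in[d].
\]
We write $p_t$ for the law of $\X_t$ and $\Z:=\X_{0.5}$ for the midpoint. For $U\subseteq[d]$, the restriction of $\x$ to $U$ is $\x_U$, and the marginal of $P_r$ on $U$ is $P_{r,U}$.

\section{Zero Flux Criterion}

We recall the fluxes, state the criterion, and identify a sum of fluxes that is nonzero whenever $P_0\ne P_1$.

\subsection{Local Probability Flux}

\begin{definition}[Midpoint Flux; \citealp{zeroflux}]
For $\z\in\V^d$, $i\in[d]$ and $v\ne z_i$, the midpoint flux along the edge that changes $z_i$ to $v$ is
\begin{equation}
\label{eq:def}
    \F_{0.5,i}(\z,v):=2\,\PP(X_1^i=v,\ \Z=\z)-2\,\PP(X_0^i=v,\ \Z=\z).
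\end{equation}
\end{definition}

This equals $2p_{0.5}(\z)$ times the difference of the two endpoint posteriors, and it is zero when $p_{0.5}(\z)=0$.

\subsection{Midpoint Criterion by Replacement}

\begin{theorem}[Zero Flux Criterion; \citealp{zeroflux}, Theorem~3.4]
\label{thm:main}
Let $P_0$ and $P_1$ be any distributions on $\V^d$, coupled independently. Then $P_0=P_1$ if and only if every flux in \eqref{eq:def} is zero.
\end{theorem}

Call $U\subseteq[d]$ a \emph{minimal distinguishing set} if the marginals of $P_0$ and $P_1$ differ on $U$ and agree on every proper subset of $U$. If $P_0\neq P_1$, such a set exists and is nonempty.

\begin{proposition}[Flux into a Minimal Pattern]
\label{prop:flux}
Let $U$ be a minimal distinguishing set of size $k$, let $i\in U$, and put $A=U\setminus\{i\}$. For every $\x_U\in\V^U$,
\begin{equation}
\label{eq:flux}
    \sum_{\z:\ \z_A=\x_A,\ z_i\ne x_i}\F_{0.5,i}(\z,x_i)
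    =2^{1-k}\bigl[P_{1,U}(\x_U)-P_{0,U}(\x_U)\bigr].
\end{equation}
\end{proposition}

Appendix~\ref{app:main} proves the two statements together. The left side of \eqref{eq:flux} is the net flux into the pattern $\x_U$ along coordinate $i$. It would be zero if $\X_1$ were drawn from $P_0$. Drawing $\X_1$ from $P_1$ instead matters only when all $k$ coordinates of $U$ are read from $\X_1$. This requires the $k-1$ mask bits on $A$ to equal one, which explains the factor $2^{1-k}$.

\section{Consequences for Distribution Comparison}
\label{sec:consequences}

\citet{zeroflux} normalize the flux as $F_i^\ast(\z,v):=\F_{0.5,i}(\z,v)/p_{0.5}(\z)$ on the midpoint support. Their discrepancy is $D^\ast=\sum_iD_i^\ast$, where
\[
    D_i^\ast:=\EE\sum_{v\ne Z^i}F_i^\ast(\Z,v)^2.
\]
Theorem~\ref{thm:main} shows that some $D_i^\ast$ is positive when $P_0\ne P_1$. Proposition~\ref{prop:flux} identifies coordinates that must contribute and bounds their contributions from below.

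\begin{corollary}[Coordinate Lower Bound]
\label{cor:lower}
If $i$ belongs to a minimal distinguishing set $U$ of size $k$, then
\[
    D_i^\ast\ \ge\ \frac{4^{2-k}}{|\V|-1}\,\TV(P_{0,U},P_{1,U})^2,
\]
where $\TV$ is half the $\ell_1$ distance. For binary alphabets, equality is attained for every $k$.
\end{corollary}

The same replacement can be made at any time $t$, which gives a criterion involving only the marginal path.

\begin{corollary}[Midpoint Stationarity]
\label{cor:stationary}
$P_0=P_1$ if and only if $\partial_tp_t(\x)|_{t=0.5}=0$ for all $\x\in\V^d$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:consequences}. By the continuity equation \citep[Proposition~3.3]{zeroflux}, $\partial_tp_t(\x)$ is the total flux into $\x$. Thus, at the midpoint, balance at every state already forces balance along every edge.

\section{Related Work}

\paragraph{Midpoint Criteria.}
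Theorem~\ref{thm:main} and the symmetry argument for its easy direction are due to \citet{zeroflux}. So is the idea of working through marginals in order of size: our choice of a minimal set is the minimal-counterexample form of their induction. The new step is the comparison with the null bridge. It removes the subset expansion, the pairwise cancellation and the boundary cases of their Lemma~C.2. Since it works directly with events, their test-function Lemmas~C.1 and~C.3 are also unnecessary. The parity family that attains Corollary~\ref{cor:lower} appears in their Appendix~F.1.

\paragraph{Replacement and Recombination.}
Exchanging one independent input while holding the others fixed is a classical device, familiar from \citet{lindeberg}. In population genetics, the midpoint $\Z$ is the offspring of two parents under free recombination. Passing to marginals on subsets of sites is a standard tool there \citep{geiringer,baake}.

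\paragraph{Generating Functions.}
The calculation in Section~\ref{sec:flow} is the classical method for constant-regression characterizations \citep{klr}. It has a discrete counterpart in the algebra of commuting variables with square zero, known as the zeon or moment algebra \citep{staples,aberg}. Appendix~\ref{app:quotient} records the resulting second proof of the converse. It is less elementary than the replacement proof, but uses neither induction nor a minimal set.

\section{Conclusions}

The Zero Flux criterion follows from the symmetry of the null bridge and one replacement of an endpoint law. On a minimal distinguishing set of size $k$, the flux into a pattern along any of its coordinates is $2^{1-k}$ times the difference between the pattern's two probabilities. This identity proves the criterion and quantifies its sensitivity to interactions of order $k$.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:flux}}
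\label{app:main}

Recall that $\X_0$, $\X_1$ and the fair bits $M_1,\dots,M_d$ are independent, and that $Z^j=X^j_{M_j}$.

\begin{proof}
\textbf{Forward Direction ($\Rightarrow$).}
Suppose $P_0=P_1$. Exchanging the endpoints and flipping every mask bit preserves the law of $(\X_0,\X_1,\M)$ and leaves $\Z$ unchanged. Hence
\begin{equation}
\label{eq:sym}
    (\X_0,\Z)\ \text{and}\ (\X_1,\Z)\ \text{have the same law},
\end{equation}
and every flux in \eqref{eq:def} is zero.

\medskip\noindent
\textbf{Reverse Direction ($\Leftarrow$).}
Suppose $P_0\ne P_1$. Take a minimal distinguishing set $U$ of size $k$, a coordinate $i\in U$, and a pattern $\x_U$. With $A=U\setminus\{i\}$, put
\[
    \delta:=P_{1,U}(\x_U)-P_{0,U}(\x_U),
    \qquad
    E_r:=\{X_r^i=x_i,\ \Z_A=\x_A\},\quad r\in\{0,1\}.
\]
The event $E_r\cap\{Z^i\ne x_i\}$ occurs exactly when $E_r\setminus E_{1-r}$ occurs and the independent bit $M_i$ equals $1-r$. Summing \eqref{eq:def} therefore gives
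\begin{equation}
\label{eq:cut}
    \sum_{\z:\ \z_A=\x_A,\ z_i\ne x_i}\F_{0.5,i}(\z,x_i)
    =\PP(E_1\setminus E_0)-\PP(E_0\setminus E_1)
    =\PP(E_1)-\PP(E_0).
\end{equation}

Let $\PP'$ describe the same experiment with $\X_1$ drawn from $P_0$ instead of $P_1$. Condition on $(\X_0,\M)$, which has the same law and is independent of $\X_1$ in both experiments. Each $E_r$ then becomes a condition on $\X_1$ alone. By minimality, a condition involving only a proper subset of the coordinates in $U$ is equally likely in the two experiments. This always applies to $E_0$, which does not involve $X_1^i$. It applies to $E_1$ unless $M_j=1$ for all $j\in A$. That exception has probability $2^{1-k}$, and on it $E_1$ is the condition $\X_{1,U}=\x_U$. Hence
\[
    \PP(E_0)=\PP'(E_0),
    \qquad
    \PP(E_1)=\PP'(E_1)+2^{1-k}\delta.
\]
But $\PP'(E_0)=\PP'(E_1)$ by \eqref{eq:sym}. So the sum in \eqref{eq:cut} equals $2^{1-k}\delta$, which is \eqref{eq:flux}. Since $\delta\ne0$ for some pattern $\x_U$, some flux is nonzero.
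\end{proof}

\section{Proofs for Section~\ref{sec:consequences}}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Take absolute values in \eqref{eq:flux} and sum over $\x_U$. Each pair $(\z,v)$ with $v\ne z_i$ occurs exactly once. The triangle and Cauchy--Schwarz inequalities give
\[
    2^{2-k}\,\TV(P_{0,U},P_{1,U})
    \le\sum_{\z}\sum_{v\ne z_i}|\F_{0.5,i}(\z,v)|
    =\EE\sum_{v\ne Z^i}|F_i^\ast(\Z,v)|
    \le\sqrt{(|\V|-1)D_i^\ast}.
\]

For equality, take $\V=\{0,1\}$, $d=k$, $0<\eta\le1$, and
\[
    P_r(\x)=2^{-k}\bigl[1+\eta(-1)^{r+x_1+\dots+x_k}\bigr].
\]
All proper marginals are uniform, so $U=[k]$ is minimal, and $\TV(P_0,P_1)=\eta$. The midpoint is uniform: every nonconstant mask gives the uniform law, and the two constant masks give $P_0$ and $P_1$, whose average is uniform. The sum in \eqref{eq:flux} has one term, so every flux has absolute value $4^{1-k}\eta$. Thus $|F_i^\ast|=2^{2-k}\eta$ and $D_i^\ast=4^{2-k}\eta^2$.
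\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}]
Each $p_t(\x)$ is a polynomial in $t$. If $P_0=P_1$, exchanging the endpoints and flipping the mask gives $p_t=p_{1-t}$, so the derivative at $0.5$ is zero.

Otherwise, take $U$, $\x_U$, $\delta\ne0$ and $\PP'$ as in Appendix~\ref{app:main}. Given $(\X_0,\M)$, the event $\{\X_{t,U}=\x_U\}$ involves all of $\X_{1,U}$ only when every mask bit on $U$ equals one. By minimality,
\[
    \PP(\X_{t,U}=\x_U)=\PP'(\X_{t,U}=\x_U)+t^k\delta.
\]
The first term on the right has derivative zero at $0.5$, by the case just proved. The left side therefore has derivative $k2^{1-k}\delta\ne0$ there. It is a sum of values of $p_t$, so one of these values has nonzero derivative.
\end{proof}

\section{A Proof by the Quotient Rule}
\label{app:quotient}

This appendix gives an independent proof of the reverse direction of Theorem~\ref{thm:main}. Nothing above depends on it.

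We work in the commutative ring $\mathbb R[u_1,\dots,u_d]/(u_1^2,\dots,u_d^2)$ and take expectations coefficientwise. Let $N$ be the linear map that multiplies each monomial by its degree. It satisfies the product rule, and its kernel consists of the constants.

\begin{proof}
Suppose all fluxes vanish. Then $(X_0^i,\Z)$ and $(X_1^i,\Z)$ have the same law for each $i$. Indeed, \eqref{eq:def} gives equal probabilities at $(v,\z)$ for $v\ne z_i$, and subtracting these from $p_{0.5}(\z)$ covers $v=z_i$.

Fix $\x\in\V^d$ and put
\[
    Y_r^j:=\mathbf 1\{X_r^j=x_j\},
    \qquad
    e_r:=\prod_j(1+u_jY_r^j),
    \qquad
    f_r:=\EE e_r,
    \qquad
    \phi(\z):=\prod_j\bigl(1+2u_j\mathbf 1\{z_j=x_j\}\bigr).
\]
Since $u_j^2=0$ and the mask bits are independent and fair,
\[
    Ne_r=\sum_iu_iY_r^i\,e_r,
    \qquad
    e_0e_1=\prod_j\bigl(1+u_j(Y_0^j+Y_1^j)\bigr)=\EE[\phi(\Z)\mid\X_0,\X_1].
\]
Independence of the endpoints now gives
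\[
    f_0\,Nf_1-f_1\,Nf_0=\sum_iu_i\,\EE\bigl[(Y_1^i-Y_0^i)\,\phi(\Z)\bigr]=0.
\]
Each $f_r$ is $1$ plus a nilpotent element, so it is invertible. The quotient rule gives $N(f_1/f_0)=0$, so $f_1/f_0$ equals its constant term $1$. The coefficient of $u_1\cdots u_d$ in $f_r$ is $P_r(\x)$, and therefore $P_0(\x)=P_1(\x)$.
\end{proof}

\end{document}
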